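# Tight Efficiency Bounds for the Markovian Traffic Equilibrium for Ride-Hailing without Hypercongestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much central control can gain over independent drivers in the Markovian traffic equilibrium for ride-hailing of Gao, Cheng, Yan and Jiang. We assume that roads are not hypercongested, that more cruising produces more matches but fewer per vehicle, and that link costs and mean-zero choice shocks do not depend on a vehicle's status. Let $\beta$ be the discount rate. If no equilibrium ride lasts longer than $L$, no dynamic control of the fleet collects discounted fares exceeding $\max\{3,1+e^{\beta L}\}$ times the equilibrium gross return, on any network. This factor is exact for every $\beta$ and $L$ when deterministic choice is admitted. Longer rides add an explicit term. For patient drivers, a single Braess link can cost a factor arbitrarily close to three. In steady state, an operator with a share $\omega$ of the vehicles can guarantee itself the fraction $1-(1-\omega)^{1/3}$ of optimal revenue, and in general no more.

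**Key words:** Markovian traffic equilibrium, ride-hailing, price of anarchy, Braess's paradox

## 1. Introduction

Rides are now supplied in two ways. Independent drivers decide where to cruise, which orders to take and which roads to use. A robotaxi operator makes the same decisions for a whole fleet. Platforms and cities both want to know how much this coordination is worth. The answer also limits what tolls, vehicle caps and road closures can do for the fleet's output, since an operator could imitate any of them.

Gao et al. (2026) provide a model in which the question can be asked. In their Markovian traffic equilibrium for ride-hailing (MTER), forward-looking drivers slow each other down and compete for passengers. They prove existence, observe Braess's paradox numerically, and ask for a framework that includes centrally run fleets. They also point out that flow-dependent transition probabilities obstruct the usual potential-function approach.

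We show that the loss from decentralization has an exact universal bound despite this obstacle. The results need only Assumption 1 below: no hypercongestion, monotone matching, and link costs and mean-zero shocks that do not depend on a vehicle's status. They concern *gross return*, that is, return before a fixed hourly operating cost. With deterministic choices and a constant hourly cost, gross return is fare revenue.

1. Suppose an operator takes over the fleet at an MTER in which no ride lasts longer than $L$. Whatever time-varying policy it follows, its discounted fares are at most $\max\{3,1+e^{\beta L}\}$ times the equilibrium gross return (Theorem 1). At the rate $\beta=0.1$ per hour used by Gao et al., the factor is three for rides of up to 6.9 hours, in a city of any size. Longer rides, which logit choice permits when routes can loop, add a term proportional to their mass.
2. The factor is exact (Theorem 3). The value three is approached on six nodes with the functional forms of Gao et al., where closing one road nearly triples equilibrium revenue. The value $1+e^{\beta L}$ is approached with deterministic choices.
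3. For patient, deterministic drivers in steady state, the worst-case ratio is exactly one plus a congestion coefficient plus a competition coefficient (Theorem 2).
4. In steady state, an operator with share $\omega$ can guarantee itself $1-(1-\omega)^{1/3}$ of optimal revenue, and this is tight (Theorem 4). The bound of three therefore holds for any division of the vehicles among optimizing operators and patient drivers.

Section 2 reviews related work. Section 3 gives the model and the upper bounds, and Section 4 the worst-case networks. Section 5 treats fleet ownership, and Section 6 concludes.

## 2. Literature Review

**Markovian equilibrium for ride-hailing.** Markovian traffic equilibria with exogenous transitions have convex formulations (Baillon and Cominetti 2008). With flow-dependent transitions, Liu et al. (2026) obtain a potential when the aggregate marginal effect of flows on transitions vanishes. Competition for passengers generally violates this condition, and Li et al. (2026) show that it can produce robust multiplicity. Inefficiency caused by search and order rejection is studied by Romanyuk and Smolin (2019), Buchholz (2022) and Li (2026).

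**Efficiency of selfish routing.** With fixed origin-destination demand, the price of anarchy is unbounded for general travel times, although a bicriteria bound holds (Roughgarden and Tardos 2002). For a given class of travel times it does not depend on topology (Roughgarden 2003). Our congestion coefficient is that of Correa et al. (2004). Bonifaci et al. (2010) let a leader with share $\omega$ follow a scaled optimum and obtain the bicriteria factor $1+\sqrt{1-\omega}$. Section 5 uses this idea of a scaled optimum.

**Efficiency in closed networks.** The closest result is that of Courcoubetis and Dimakis (2023). They study average-reward agents who circulate forever, with congestion affecting sojourn times but neither rewards nor transitions. They find a price of anarchy of two. Jalota and Tsao (2026) bound the loss when drivers choose among fixed transit routes.

**Contribution to the literature.** To our knowledge, these are the first tight bounds for a network equilibrium in which both travel times and transition probabilities are endogenous. The main bound also allows discounting, random utility and a dynamic benchmark. The new difficulty is that a driver who rejects an order destroys it and earns nothing, so lost orders cannot be charged directly to equilibrium revenue. We resolve this by using the fact that an empty vehicle can retrace the path of any other vehicle.

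## 3. Model Formulation

We follow Gao et al. (2026). A mass $M$ of vehicles circulates on a finite, strongly connected network $(\mathcal N,\mathcal A)$. The links leaving and entering node $i$ are $\mathcal A_i^+$ and $\mathcal A_i^-$. In any formula involving a link $a$, its endpoints are $a=(i,j)$.

A link carrying mass $u$ has travel time $t_a(u)>0$. If its empty flow is $f$, an empty vehicle finishing it receives an order with probability $m_a(f)$. We write $\mu_a(f)=fm_a(f)$. The order has destination $d\ne j$ with probability $n_j^d$ and pays $\chi_j^d\ge0$ on acceptance. Rejected orders are lost.

**Assumption 1.**

(i) Each $t_a$ is continuous and nondecreasing on $[0,\infty)$, and $u/t_a(u)$ is nondecreasing.

(ii) Each $m_a$ is continuous and nonincreasing, and $\mu_a$ is nondecreasing.

(iii) Choice shocks have mean zero. Link costs, and the distribution of link shocks at each node, are the same for empty and hired vehicles.

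Part (i) excludes hypercongestion, as Gao et al. do for their result on cycles. The assumption covers the specification of their experiments, namely logit choice with

$$
t_a(u)=t_a(0)(1+u/\bar c_a),\qquad m_a(f)=\min\{\lambda_a/f,\;1-e^{-\gamma_a\lambda_a/f}\}. \tag{1}
$$

**Flow conservation.** A *plan* $P=(f,h,r)\ge0$ consists of empty flows $f_a$, hired flows $h_a^d$, and rates $r_a^d$ of orders accepted at the end of each link. It satisfies $h_a^i=r_a^j=0$ and, at every node $i$,

$$
\sum_{a\in\mathcal A_i^+}f_a=\sum_{a\in\mathcal A_i^-}\Big(f_a+h_a^i-\sum_dr_a^d\Big),\qquad
\sum_{a\in\mathcal A_i^+}h_a^d=\sum_{a\in\mathcal A_i^-}(h_a^d+r_a^d)\quad(d\ne i). \tag{2}
$$

Its revenue is $R(P)=\sum_{a,d}r_a^d\chi_j^d$. Its total flow $v_a=f_a+\sum_dh_a^d$ is a circulation. Hence its *empty copy* $P^\circ=(v,0,0)$ is also a plan.

An *environment* is a vector of travel times and matching probabilities $(t_a,m_a)_a$. A plan is *feasible* in it if $r_a^d\le f_am_an_j^d$ for all $a,d$, and its *mass* there is $\sum_av_at_a$.

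A *steady state* is a plan together with link masses $u_a=v_at_a(u_a)$, such that the plan is feasible in the environment $t_a=t_a(u_a)$, $m_a=m_a(f_a)$. Let $\mathrm{OPT}$ be the largest revenue of a steady state of mass at most $M$. It is attained by compactness, and stars denote an optimizer.

**Individual decisions.** Let $G$ be the expected maximum of the available action values plus their shocks. It may vary across nodes and between link and order decisions. The values $\sigma_i$ of an empty vehicle and $\tau_i^d$ of a hired one solve

$$
\begin{aligned}
S_j&=\sum_dn_j^d\big[G(\chi_j^d+\tau_j^d,\sigma_j)-\sigma_j\big],& Z_a&=\sigma_j+m_aS_j,\\
\sigma_i&=G\big(\{k_a+e^{-\beta t_a}Z_a\}_{a\in\mathcal A_i^+}\big),&
\tau_i^d&=G\big(\{k_a+e^{-\beta t_a}\tau_j^d\}_{a\in\mathcal A_i^+}\big)\quad(i\ne d),
\end{aligned} \tag{3}
$$

with $\tau_d^d=\sigma_d$. Here $\beta>0$, and $k_a$ is minus the link cost. Choice probabilities are the gradients of $G$. We also admit deterministic choice, where $G=\max$ and subgradients are used.

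**Definition 1 (MTER).** An MTER is a steady state of mass $M$ whose link choices and order acceptances follow these probabilities.

Adding $c/\beta$ to every value changes no choice and adds $c(1-e^{-\beta t_a})/\beta$ to $k_a$. Given an MTER, we make this shift with the least $c$ for which all $k_a\ge0$. It removes a fixed hourly cost that every vehicle pays. The *gross return* is

$$
W=\sum_a(1-e^{-\beta t_a})\Big(f_aZ_a+\sum_dh_a^d\tau_j^d\Big). \tag{4}
$$

The vehicles on link $a$ finish it uniformly over the next $t_a$ time units, so $W/\beta$ is the present value of the fleet.

Appendix A shows that $W=R+N$, where $N\ge0$ is the rate at which vehicles collect the rewards $k_a$ and the shocks of their chosen actions. With deterministic choice and costs accruing at a constant hourly rate, $N=0$. A logit decision among $n$ actions with scale $\vartheta$ contributes at most $(\ln n)/\vartheta$ in expectation.

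**Central control.** At time 0 the system is at an MTER, and an operator takes over. Vehicles already on a link finish it as scheduled. A *control* assigns an itinerary to each vehicle, measurably, subject to two rules.

- A vehicle entering link $a$ at time $s$ finishes it at time $s+t_a(u_a(s))$. Here $u_a(s)$ is the mass that has entered by time $s$ and finishes after $s$. Between links, a vehicle may wait off the road for any length of time, or forever.
- If empty vehicles finish link $a$ at rate $f_a(s)$, orders for $d$ may be given to them at any rate up to $\mu_a(f_a(s))n_j^d$. The fare is collected at once, and the vehicle is hired until it first reaches $d$.

Rates are densities with respect to time. The first rule is the link-delay model of Friesz et al. (1993). Let $J$ be the total discounted fare collected. Leaving the equilibrium undisturbed gives $\beta J=R$.

### 3.1. Efficiency Analysis

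Fix an MTER. Symbols without a time argument refer to it. Let $M_L$ be the mass of vehicles whose current ride has already lasted longer than $L$. Define

$$
\Gamma_j^d=\sigma_j-\tau_j^d,\qquad \Delta_j^d=\chi_j^d-\Gamma_j^d,\qquad H=\sum_{a,d}r_a^d\Gamma_j^d,\qquad \bar X=\max_{a,d}(Z_a-\tau_j^d).
$$

Thus $\Gamma_j^d$ is the value that a driver gives up by accepting an order, and $\Delta_j^d$ is the net gain.

**Theorem 1.** *Under Assumption 1, every MTER, every control and every $L>0$ satisfy*

$$
\beta J\le\max\{3,\,1+e^{\beta L}\}\,W+\beta\bar XM_L .
$$

*In particular, $\beta J\le3W$ if no equilibrium ride lasts longer than $(\ln2)/\beta$.*

The proof uses three lemmas, proved in Appendix A.

**Lemma 1 (Values).** (a) *We have $0\le\tau_j^d\le\sigma_j\le Z_a$ and $S_j\ge\sum_dn_j^d\max\{\Delta_j^d,0\}$. Also $\sigma_i\ge e^{-\beta t_a}Z_a$, and $\tau_i^d\ge e^{-\beta t_a}\tau_j^d$ for $i\ne d$.*

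(b) *We have $\sum_a\mu_a(f_a)S_j\le W-H$. In particular, $0\le H\le W$.*

Under a control, call a traversal of $a$ *fast* if it takes less than the equilibrium time $t_a$.

**Lemma 2 (Fast traversals).** *The mass of fast traversals of $a$ completed by time $s$ is at most $v_as$.*

**Lemma 3 (Rides).** *Let $Y=\sum_{a,d}h_a^d(1-e^{-\beta t_a})(Z_a-\tau_j^d)$. Then $Y\le(e^{\beta L}-1)H+\beta\bar XM_L$.*

**Proof of Theorem 1.** We evaluate each controlled vehicle with the equilibrium value functions. The operator can outperform those values only by obtaining more orders or by travelling faster.

*Step 1: one vehicle.* Let $s_1<s_2<\cdots$ be the times at which a vehicle finishes links. If the $n$th link is $a$, put $V_n=Z_a$ when the vehicle finishes it empty, and $V_n=\tau_j^d$ when it is hired for $d$. Let $\phi_n$ be the fare it then collects, possibly zero. Let $U_n$ be its value at node $j$ after the order decision. Then

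$$
\phi_n+U_n=V_n+\Pi_n,\qquad
\Pi_n=\sum_d\mathbf 1\{\text{takes an order for }d\}\,\Delta_j^d-\mathbf 1\{\text{finishes empty}\}\,m_aS_j .
$$

If the next link is $a'$, Lemma 1(a) gives $U_n\ge e^{-\beta t_{a'}}V_{n+1}$. Hence

$$
e^{-\beta s_n}\phi_n\le e^{-\beta s_n}V_n-e^{-\beta s_{n+1}}V_{n+1}+e^{-\beta s_n}\Pi_n+\Psi_n,
$$

where $\Psi_n=(e^{-\beta s_{n+1}}-e^{-\beta(s_n+t_{a'})})V_{n+1}$. If there is no next link, the inequality holds with $V_{n+1}=\Psi_n=0$.

Sum over $n$ and integrate over vehicles. The sums converge absolutely because $s_{n+1}-s_n\ge\min_at_a(0)$. The terms $e^{-\beta s_1}V_1$ integrate to $W/\beta$, so

$$
\beta J\le W+\beta\int\sum_ne^{-\beta s_n}\Pi_n+\beta\int\sum_n\Psi_n . \tag{5}
$$

*Step 2: orders.* By Lemma 1(a), link $a$ contributes to the $\Pi$ terms at time $s$ at a rate of at most

$$
\big[\mu_a(f_a(s))-f_a(s)m_a(f_a)\big]S_j .
$$

The bracket is nonpositive if $f_a(s)\ge f_a$, and at most $\mu_a(f_a)$ otherwise. By Lemma 1(b), the second term of (5) is at most $W-H$.

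*Step 3: speed.* If the traversal of $a'$ is not fast, then $s_{n+1}\ge s_n+t_{a'}$ and $\Psi_n\le0$. If it is fast, we use $s_n\le s_{n+1}$ and $V_{n+1}\le Z_{a'}$ to get

$$
\Psi_n\le e^{-\beta s_{n+1}}(1-e^{-\beta t_{a'}})Z_{a'} .
$$

Let $E_a(s)$ be the mass in Lemma 2. Then

$$
\int_0^\infty e^{-\beta s}\,dE_a(s)=\beta\int_0^\infty e^{-\beta s}E_a(s)\,ds\le v_a/\beta .
$$

The third term of (5) is therefore at most $\sum_av_a(1-e^{-\beta t_a})Z_a=W+Y$.

*Step 4.* Adding these bounds and applying Lemma 3,

$$
\beta J\le3W-H+Y\le3W+(e^{\beta L}-2)H+\beta\bar XM_L .
$$

The theorem follows from $0\le H\le W$. ∎

With constant travel times, Step 3 contributes nothing, and $\beta J\le2W$ for rides of any length.

### 3.2. The Steady-State Benchmark

In a given environment, let $g$ be the largest revenue of a feasible plan of mass one. This is the best long-run earning rate of a single driver. A *patient equilibrium* is a steady state of mass $M$ with $R=gM$. It is the average-reward, deterministic counterpart of an MTER.

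For a class of travel-time functions and a class of matching functions, define

$$
\theta_t=\sup_{t,\;u>0,\;u'\ge0}\frac{u'\,[t(u)-t(u')]}{u\,t(u')},\qquad
\theta_m=\sup_{m,\;fm(f)>0,\;f'\ge0}\frac{f'\,[m(f')-m(f)]}{f\,m(f)} .
$$

Only $u'\le u$ and $f'\le f$ matter, so both coefficients lie in $[0,1]$ under Assumption 1.

**Theorem 2.** *Let travel times be continuous and nondecreasing, and let Assumption 1(ii) hold. In every steady state of mass at most $M$, whether or not it is an equilibrium,*

$$
\mathrm{OPT}\le(1+\theta_t+\theta_m)\,gM .
$$

*Hence $\mathrm{OPT}\le(1+\theta_t+\theta_m)R$ at every patient equilibrium. If both classes contain the constants and the matching class is closed under rescaling of its argument, this factor is best possible, already on four nodes.*

**Proof.** Let $P$ be the plan of the steady state, and consider $P^*+\theta_mP^\circ$ in its environment. This plan follows the optimum and also shadows the existing traffic with empty vehicles. It earns $\mathrm{OPT}$. It is feasible because

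$$
(f_a^*+\theta_mv_a)\,m_a(f_a)\ge f_a^*m_a(f_a)+\theta_m\mu_a(f_a)\ge\mu_a(f_a^*).
$$

When $\mu_a(f_a)=0$, the last inequality follows from Assumption 1(ii). Since $v_a^*t_a(u_a)\le u_a^*+\theta_tu_a$, the plan has mass at most $(1+\theta_t+\theta_m)M$. Scaling it to mass one proves the bound. The matching example is in Appendix A. ∎

For example, quartic BPR travel times have $\theta_t=4\cdot5^{-5/4}$, and the matching functions $\mu(f)=\min\{f,c\sqrt f\}$ have $\theta_m=1/4$. The exact factor is then about $1.785$. The hypercongested function $t(u)=1+u^2$ has $\theta_t=\infty$, so Assumption 1(i) cannot simply be dropped.

Theorem 2 transfers to discounted drivers. At an MTER, let $D$ be the largest, over nodes and links, of the least time needed to start at the node and finish the link.

**Proposition 1.** *Under Assumption 1, every MTER has $gM\le e^{3\beta D}W$. Hence $R\le\mathrm{OPT}\le3e^{3\beta D}W$.*

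When $\mu_a$ and $u/t_a(u)$ are concave, as in (1), $\mathrm{OPT}$ is the value of a convex program. It maximizes $R$ over plans and masses with $r_a^d\le\mu_a(f_a)n_j^d$, $v_a\le u_a/t_a(u_a)$ and $\sum_au_a\le M$. One convex program thus determines the revenue of all patient equilibria within a factor of three.

## 4. Efficiency Analysis on Worst-Case Networks

**Theorem 3.** *Let $\varepsilon>0$.*

(a) *There is a six-node instance with the functions (1), logit choice, zero operating cost and one-link rides that has the following properties for all sufficiently small $\beta$. Every MTER has $W\le1+\varepsilon$ and admits a control with $\beta J\ge3-\varepsilon$. After one particular link is deleted, every MTER has $R\ge3-\varepsilon$.*

(b) *For all $\beta,L>0$ there is an MTER with deterministic choice, zero operating cost and $M_L=0$ that admits a control with $\beta J\ge(1+e^{\beta L}-\varepsilon)W>0$.*

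*Consequently, for all $\beta,L>0$, the supremum of $\beta J/W$ over instances satisfying Assumption 1, their MTERs with $M_L=0$ and $W>0$, and controls is exactly $\max\{3,1+e^{\beta L}\}$.*

The last statement follows from Theorem 1 and parts (a) and (b), after rescaling time in (a).

The instance in (a) approximates the following network. It has $M=1$, a large parameter $K$, and $\eta=K^{-2}$, $\delta=K^{-1/2}$.

| Link | Travel time | Matching probability | Destination | Fare |
|---|---|---|---|---|
| $(0,1)$, bottleneck | $\eta+u$ | $0$ | | |
| $(1,2)$ | $\eta$ | $\min\{1,1/(Kf)\}$ | $3$ | $K$ |
| $(2,3)$ | $\eta$ | $0$ | | |
| $(3,0)$, shortcut | $\eta$ | $0$ | | |
| $(1,4)$ | $\eta$ | $1$ | $0$ | $3/2-\delta$ |
| $(4,0)$ | $1/2$ | $0$ | | |
| $(3,5)$ | $\eta$ | $1$ | $1$ | $K(1/2-\delta)$ |
| $(5,1)$ | $K/2$ | $0$ | | |

With the shortcut, all drivers circle through the bottleneck in pursuit of the rare fare $K$, and together they earn about one. Without it, the same rare orders are served, and the freed road capacity and vehicle time earn two more.

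By Theorem 2, no set of road closures can raise the revenue of patient drivers by a larger factor, because the resulting equilibrium is a steady state of the original network.

## 5. Extension: Arbitrary Fleet Ownership

Let an operator own a share $\omega\in(0,1)$ of the vehicles. It has no priority on roads or in matching, and it may park vehicles that it does not need.

We describe its rivals by a *reaction*. This is a correspondence with closed graph that assigns to each environment a nonempty convex set of feasible plans of mass at most $(1-\omega)M$. Fixed Markov policies, logit drivers with any discount rate, patient drivers, and mixtures of these all give reactions.

Put $b=(1-\omega)^{1/3}$ and $\alpha=1-b$. Under the *shadowing rule*, the operator answers the rivals' plan $P'$ with

$$
P^F=\alpha P^*+\frac\alpha b\,(P')^\circ . \tag{6}
$$

An *outcome* of the rule is a pair $(P',u)$ with two properties. The total flows $v,f$ of $P^F+P'$ satisfy $u_a=v_at_a(u_a)$, and $P'$ belongs to the reaction at the environment $(t_a(u_a),m_a(f_a))_a$.

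**Theorem 4.** *Let Assumption 1(i) and (ii) hold.*

(a) *For every reaction, an outcome exists. In every outcome, $P^F$ is feasible, has mass at most $\omega M$, and earns $[1-(1-\omega)^{1/3}]\,\mathrm{OPT}$.*

(b) *For every $\omega\in(0,1)$ and $\varepsilon>0$ there is a six-node network on which the operator earns at most $[1-(1-\omega)^{1/3}+\varepsilon]\,\mathrm{OPT}$ in every steady state where its rivals are patient independent drivers.*

**Proof of (a).** The revenue of (6) is $\alpha\,\mathrm{OPT}$.

*Feasibility.* We need $f_a^Fm_a(f_a)\ge\alpha\mu_a(f_a^*)$. If $f_a\le f_a^*$, this follows from $f_a^F\ge\alpha f_a^*$. Otherwise, $f_a^F\ge(\alpha/b)f_a'$ gives $f_a^F\ge\alpha f_a$. Then $f_a^Fm_a(f_a)\ge\alpha\mu_a(f_a)\ge\alpha\mu_a(f_a^*)$.

*Mass.* The total flow is $v=\alpha v^*+v'/b$. We claim that

$$
v_a^*t_a\le u_a^*+v_a't_a/b^2 .
$$

This is clear if $u_a\le u_a^*$. Otherwise $v_a\ge u_a/t_a(u_a)\ge v_a^*$, which rearranges to $v_a^*\le v_a'/b^2$. The rivals' mass is at most $b^3M$, so the operator's mass is at most

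$$
\alpha M+\Big(\frac\alpha{b^2}+\frac\alpha b\Big)b^3M=(1-b)(1+b+b^2)M=\omega M .
$$

*Existence.* Let $u$ range over $[0,2M]^{\mathcal A}$. Let $P'$ range over the plans with $\sum_av_a't_a(0)\le M$ and $\sum_d(r')_a^d\le f_a'$. Both sets are compact and convex. Map $(P',u)$ to the reaction at the induced environment, paired with the vector $(\min\{v_at_a(u_a),2M\})_a$. Kakutani's theorem gives a fixed point.

At that point $v_a\ge u_a/t_a(u_a)$, which is all that the mass estimate used. Hence $\sum_av_at_a\le M$, the truncation is inactive, and the fixed point is an outcome. ∎

Part (b) is proved in Appendix C. Since $\alpha=\omega/(1+b+b^2)\ge\omega/3$, adding the guarantees of Theorems 2 and 4 gives the following.

**Corollary 1.** *Let Assumption 1(i) and (ii) hold. Divide the vehicles among patient drivers with share $\omega_0$ and operators with shares $\omega_1,\dots,\omega_n$. Consider a steady state in which the drivers earn $g$ per vehicle and no operator, facing a reaction of its rivals, can guarantee itself more than it earns. Then*

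$$
R\ge\Big(\frac{\omega_0}3+\sum_{k=1}^n\big[1-(1-\omega_k)^{1/3}\big]\Big)\mathrm{OPT}\ge\frac{\mathrm{OPT}}3 .
$$

An operator may take its rivals' policies as fixed or anticipate their response. We do not claim that such a steady state always exists.

## 6. Conclusions and Future Directions

Under Assumption 1, central control can at most triple the gross return of an MTER, provided that no ride lasts longer than $(\ln2)/\beta$. Congestion and competition each contribute at most one additional unit, and both losses can occur in full on the same network. The proof needs neither uniqueness nor a potential function.

The bounds concern gross return rather than profit, and they take fares and demand as given. Matching is local to a link. It would be useful to know what happens when orders can be sent to distant vehicles, and when the equilibrium itself varies over time.

## Appendix A. Additional Results and Proofs in Section 3

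Write $\hat t=\min_at_a(0)$. The operator $G$ is convex and monotone, and it commutes with adding a constant to all arguments. Since shocks have mean zero, $G\ge\max$.

**Proof of Lemma 1.** (a) The bound on $S_j$ and the last two inequalities follow from $G\ge\max$ and $k_a\ge0$. In particular $Z_a\ge\sigma_j$.

Let $x$ be the least of all the values $\sigma_i,\tau_i^d$. If $x<0$, these inequalities give $x\ge e^{-\beta\hat t}x$, a contradiction.

Now let $x=\max_i(\tau_i^d-\sigma_i)$ and suppose $x>0$. The maximum is attained at some $i\ne d$. There each hired action value in (3) exceeds the corresponding empty one by at most $e^{-\beta\hat t}x$. Both vehicles use the same $G$, so $x\le e^{-\beta\hat t}x$, again a contradiction.

(b) Take any plan $(f,h,r)$. Multiply the equations (2) by $\sigma_i$ and $\tau_i^d$ and add them. Using $\tau_d^d=\sigma_d$, we get

$$
\sum_{a,d}r_a^d\Gamma_j^d=\sum_a\Big[f_a(\sigma_j-\sigma_i)+\sum_dh_a^d(\tau_j^d-\tau_i^d)\Big].
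$$

Since $\chi=\Delta+\Gamma$, this is equivalent to

$$
\begin{aligned}
\sum_a(1-e^{-\beta t_a})\Big(f_aZ_a+\sum_dh_a^d\tau_j^d\Big)-R
={}&\sum_a\Big(f_am_aS_j-\sum_dr_a^d\Delta_j^d\Big)\\
&+\sum_af_a(\sigma_i-e^{-\beta t_a}Z_a)+\sum_{a,d}h_a^d(\tau_i^d-e^{-\beta t_a}\tau_j^d).
\end{aligned} \tag{7}
$$

If the plan is feasible in the equilibrium environment, all three sums on the right are nonnegative by (a).

For the equilibrium plan, the left side is $W-R$. The right side is $N$, because $G$ minus the mean value of the chosen action is the mean chosen shock. Dropping the last two sums gives $\sum_a\mu_a(f_a)S_j-(R-H)\le W-R$, as required. ∎

**Proof of Lemma 2.** A fast vehicle entering at time $s$ sees $u_a(s)<u_a$. Thus there are no fast traversals if $v_a=0$. Otherwise, Assumption 1(i) shows that its traversal takes at least $u_a(s)/v_a$.

Let $A(s)$ and $E(s)$ be the masses of fast traversals begun and completed by time $s$. Then $u_a(s)\ge A(s)-E(s)$.

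We have $E(0)=0$. Suppose that $E(s)\le v_as$ on $[0,T]$, and let $T'\le T+\hat t$. A fast traversal completed by $T'$ began at some $s\le T$, and

$$
T'\ge s+\frac{A(s)-E(s)}{v_a}\ge\frac{A(s)}{v_a}.
$$

The fast traversals whose starting time satisfies $A(s)\le v_aT'$ have mass at most $v_aT'$. Hence $E(T')\le v_aT'$, and induction completes the proof. ∎

**Proof of Lemma 3.** Follow one equilibrium ride from node $o$ to $d$. Let $T_n$ be the time taken by its first $n$ links, with $T_0=0$, and let $T$ be its total duration. If its $n$th link is $a$, put

$$
X_n=Z_a-\tau_j^d,\qquad Q_n=e^{-\beta T_n}X_n .
$$

Put $Q_0=\Gamma_o^d$, and put $Q_n=0$ if there is no $n$th link.

Let $q_a^d$ be the hired choice probabilities at a node $i\ne d$. They form a subgradient of the convex function $G$ at the hired action values, so

$$
\Gamma_i^d\ge\sum_{a\in\mathcal A_i^+}q_a^d\,e^{-\beta t_a}(Z_a-\tau_j^d).
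$$

Also $Z_a-\tau_j^d\ge\Gamma_j^d\ge0$. Hence $(Q_n)$ is a nonnegative supermartingale.

For $s\ge0$, let $n(s)$ be the first $n$ such that $T_n>s$ or there is no $n$th link. This is a bounded stopping time, so $\mathbb E\,Q_{n(s)}\le\Gamma_o^d$. Moreover, $e^{\beta s}Q_{n(s)}\le\bar X\,\mathbf 1\{T>s\}$. Summing over the links of the ride,

$$
\begin{aligned}
\mathbb E\sum_n\big(1-e^{-\beta(T_n-T_{n-1})}\big)X_n
&=\int_0^\infty\beta e^{\beta s}\,\mathbb E\,Q_{n(s)}\,ds\\
&\le(e^{\beta L}-1)\Gamma_o^d+\beta\bar X\int_L^\infty\mathbb P(T>s)\,ds .
\end{aligned}
$$

Multiply by the rate at which such rides start, and sum over $o$ and $d$. Iterating (2) shows that the left side becomes the part of $Y$ generated by accepted orders. The last integrals add up to the mass of those rides that are older than $L$.

Any remaining hired flow circulates without reaching its destination, which is impossible with full-support shocks. Such flow is counted in $M_L$. It contributes at most $\beta\bar X$ per unit mass, because $1-e^{-\beta t_a}\le\beta t_a$. ∎

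**Proof of sharpness in Theorem 2.** Take any $t,u,u'$ and $m,f,f'$ from the two suprema, with $u'\le u$ and $f'\le f$. Choose units so that $u=t(u)=1$, and rescale $m$ so that $f=1$. With $v'=u'/t(u')$, the two ratios are

$$
\theta_t'=v'-u',\qquad\theta_m'=f'\,[m(f')/m(1)-1].
$$

Join node 0 to node 1 by two links, one with travel time $t(\cdot)$ and one with constant time 1. Add links $(1,2),(2,0),(1,3),(3,0)$, each with time $\eta/2$. Orders arise on $(1,2)$ with matching function $m$ and fare $1/m(1)$. They arise on $(1,3)$ with probability 1 and fare 1. All orders go to node 0. Let $M=1+\eta$.

Send unit flow through the congestible link and node 2, accepting all orders. Every simple cycle then takes time $1+\eta$ and has expected fare 1. This is a patient equilibrium with $R=1$.

Alternatively, put flow $v'$ on the congestible link and use the remaining mass to carry flow over its parallel link. This is possible for small $\eta$, and the total flow is $1+\theta_t'/(1+\eta)\ge f'$. Send $f'$ through node 2 and the rest through node 3. The revenue is $1+\theta_t'/(1+\eta)+\theta_m'$. Now let $\eta\to0$. ∎

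**Proof of Proposition 1.** Let $\bar Z=\max_aZ_a$. Applying (7) to a feasible plan of mass one gives $g\le\beta\bar Z$.

Following shortest paths in Lemma 1(a) gives $\sigma_i\ge e^{-\beta D}\bar Z$ and $\tau_i^d\ge e^{-\beta D}\sigma_d\ge e^{-2\beta D}\bar Z$. Also $1-e^{-\beta t_a}\ge\beta t_ae^{-\beta D}$. Substituting into (4),

$$
W\ge e^{-3\beta D}\beta\bar ZM\ge e^{-3\beta D}gM .
$$

Theorem 2 gives the rest. ∎

## Appendix B. Proofs in Section 4

**Lemma 4 (Metering).** *Suppose an empty link is fed at a constant rate $\nu$ from some time on. Then vehicles finish it at rate at most $\nu$. If $t_a(\nu T)\le T$, every traversal takes at most $T$.*

**Proof.** Suppose the finishing rate is at most $\nu$ up to time $s$. Then the link mass is nondecreasing up to $s$, so the map from entry times to finishing times does not shorten intervals. The finishing rate is therefore at most $\nu$ up to $s+t_a(0)$. Induction gives the first claim.

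If all vehicles that entered by time $s-T$ took at most $T$, then $u_a(s)\le\nu T$. A vehicle entering at $s$ then also takes at most $T$. Induction gives the second claim. ∎

**Proof of Theorem 3(a).** Start with the network in the table. Its simple cycles are

$$
\mathsf A=(0,1,4,0),\qquad\mathsf B=(1,2,3,5,1),\qquad\mathsf C=(0,1,2,3,0).
$$

Every total flow is a sum of cycle flows $\nu_{\mathsf A},\nu_{\mathsf B},\nu_{\mathsf C}$. Write $u=u_{01}$, $t=\eta+u$ and $y=Km_{12}$. Each ride follows the only link leaving its origin. Hence $g$ is the largest of

$$
g_{\mathsf A}=\frac{3/2-\delta}{t+\eta+1/2},\qquad
g_{\mathsf B}=\frac{y+K(1/2-\delta)}{K/2+3\eta},\qquad
g_{\mathsf C}=\frac y{t+3\eta},
$$

and a plan that earns $g$ per vehicle uses only maximizing cycles.

*Step 1: for large $K$, cycle $\mathsf C$ is strictly best in every steady state of mass at most one.* We have $\nu_{\mathsf A}+\nu_{\mathsf C}=u/(\eta+u)<1$ and $\nu_{\mathsf B}\le2/K$. Thus $y\ge1-2/K$. Since $t\le1+\eta$, we get $g_{\mathsf C}\ge1-3/K$. Therefore

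$$
\begin{aligned}
g_{\mathsf C}\,(t+\eta+1/2)&=y+g_{\mathsf C}\,(1/2-2\eta)\ge3/2-O(1/K)>3/2-\delta,\\
g_{\mathsf C}\,(K/2+3\eta)-y&=g_{\mathsf C}\,(K/2-t)\ge K/2-O(1)>K(1/2-\delta).
\end{aligned}
$$

This proves the claim. Every patient equilibrium therefore uses only $\mathsf C$ and has $R\le K\mu_{12}\le1$.

*Step 2: without the shortcut, every patient equilibrium has $R\ge3-o(1)$ as $K\to\infty$.* Only $\mathsf A$ and $\mathsf B$ remain, and one of them carries mass at most $1/2$.

If it is $\mathsf B$, then $\nu_{\mathsf B}\le1/K$. Hence $y=K$ and $g_{\mathsf B}=3-o(1)$.

If it is $\mathsf A$, then $u\le(1-\nu_{\mathsf A})/2=\eta/(2(\eta+u))$. Hence $u\le\sqrt\eta$ and $g_{\mathsf A}=3-o(1)$.

*Step 3: passage to MTERs.* Fix a large $K$ and introduce a parameter $\kappa$. Replace each constant time $t_a$ by $t_a(1+u/\kappa)$. Use the matching function (1) with $\gamma_a=\kappa$, $\lambda_{12}=1/K$ and $\lambda_{14}=\lambda_{35}=1/\eta$. Use logit choice with scale $\kappa$. MTERs exist for these instances by Theorem 1 of Gao et al. (2026).

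Link masses are at most 1 and flows are at most $1/\eta$. On this range, the new functions converge uniformly to those in the table as $\kappa\to\infty$. Decisions occur at total rate at most $2/\eta$ and have at most two actions, so $N\le(2\ln2)/(\eta\kappa)$. The diameter $D$ stays bounded. Finally, $g$ is a maximum of finitely many cycle ratios and is continuous in the environment.

By Proposition 1, every limit point of MTERs along a sequence with $\kappa\to\infty$ and $\beta\to0$ is therefore a patient equilibrium of the tabulated network. The same holds without the shortcut. Compactness and Steps 1 and 2 give the claims about $W$ and $R$ for all large $\kappa$ and small $\beta$.

*Step 4: the control.* In the tabulated network, take $\nu_{\mathsf A}=1-\delta$, $\nu_{\mathsf B}=(1-\delta)/K$ and $\nu_{\mathsf C}=0$. The bottleneck time is $\eta/\delta$, the total mass is less than one, and the revenue is $(1-\delta)(3-2\delta)$. For large $K$ and then large $\kappa$, the same flows form a steady state of the perturbed instance with mass below one and revenue above $3-\varepsilon/2$.

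The operator first collects all vehicles at node 1. It then dispatches them around $\mathsf A$ and $\mathsf B$ at these rates and accepts all orders. After each link, a vehicle waits until the steady-state time of that link has elapsed.

The two cycles share no link, so each link is fed at a constant rate from an empty state. By Lemma 4 the schedule is feasible, and matching probabilities are at least their steady-state values. Hence $\beta J\ge e^{-\beta T_0}(3-\varepsilon/2)$ for a start-up time $T_0$ independent of $\beta$. This exceeds $3-\varepsilon$ for small $\beta$. ∎

**Proof of Theorem 3(b).** Take a ring $o,0,1,\dots,n,e,o$ and a small $\eta>0$. The links $(o,0)$, $(n,e)$ and $(e,o)$ take time $\eta$. Join each node $k-1$ to node $k$ by two links: a bypass with constant time $\ell=(L-2\eta)/n$, and a bottleneck with time $\eta+u$.

Orders arise with probability one on $(o,0)$, with fare 1, and on $(n,e)$, with fare $e^{\beta(L-\eta)}$. All orders go to $o$. Let $v=1-\eta/\ell$ and $M=v(L+\eta)$.

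Send flow $v$ around the bottlenecks, accepting every order at node 0. Each bottleneck then takes time $\ell$, so all routes tie. A driver who rejects at node 0 collects the second fare $L-\eta$ later, which is worth exactly 1, and reaches $o$ at the same time. This is therefore an MTER, with $W=R=v$ and rides of length $L$.

From time 0, the operator sends this traffic over the bypasses on an unchanged schedule. The bottlenecks are empty by time $\ell$. The operator also withholds the first $n\sqrt\eta+3\eta$ units of mass that reach $o$. For small $\eta$ they are available by time $\ell$.

From time $\ell$ on, it dispatches these vehicles over the bottlenecks at rate $1-\sqrt\eta$, taking orders only at $e$. By Lemma 4, each bottleneck can be scheduled to take time $\sqrt\eta$. A lap then takes $n\sqrt\eta+3\eta$, so the withheld mass suffices.

As $\eta\to0$, we get $W\to1$ and $\beta J\to1+e^{\beta L(1-1/n)}$. Now let $n\to\infty$. ∎

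## Appendix C. Proofs in Section 5

**Proof of Theorem 4(b).** Use the tabulated network and let $K\to\infty$. Step 4 of the proof of Theorem 3(a) gives $\mathrm{OPT}\ge3-o(1)$.

By Step 1 of that proof, the patient rivals use only $\mathsf C$, whatever the operator does. They traverse $(1,2)$ empty. Their flow $\nu'$ satisfies $\nu'(t+3\eta)=b^3$, so $b^3/(1+4\eta)\le\nu'<1$.

Let $\nu_{\mathsf A},\nu_{\mathsf B},\nu_{\mathsf C}$ now denote the operator's flows, and put

$$
x_1=\frac{\nu_{\mathsf B}+\nu_{\mathsf C}}{\nu_{\mathsf B}+\nu_{\mathsf C}+\nu'},\qquad
x_2=\nu_{\mathsf A},\qquad
x_3=\frac{\nu_{\mathsf A}+K\nu_{\mathsf B}}2 .
$$

The operator earns at most $x_1$ from orders on $(1,2)$. It earns at most $3\nu_{\mathsf A}/2+K\nu_{\mathsf B}/2=x_2+x_3$ from the other orders.

The bottleneck flow is below one, so $1-x_2\ge\nu_{\mathsf C}+\nu'$. The mass on the two long links is $x_3$, so $1-x_3\ge u=t-\eta$. Using $\nu_{\mathsf B}\le2/K$,

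$$
\prod_{k=1}^3(1-x_k)\ge\nu'(t-\eta)\,\frac{\nu_{\mathsf C}+\nu'}{\nu_{\mathsf B}+\nu_{\mathsf C}+\nu'}
\ge(b^3-4\eta)\,\frac{\nu'}{\nu'+2/K}=b^3-o(1).
$$

The arithmetic-geometric mean inequality gives $x_1+x_2+x_3\le3(1-b)+o(1)$, uniformly over the operator's plans. Dividing by $\mathrm{OPT}$ completes the proof. ∎
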